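# FASTER DETERMINISTIC ALGORITHMS FOR THE ASSIGNMENT PROBLEM WITH INTEGER COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite graph with $n$ vertices on each side, $m$ edges, and integer costs of magnitude at most $N$. We show that a minimum-cost perfect matching can be found deterministically in time $(m\log^{O(1)}n+n^{1+o(1)})\log(nN)$ on a word RAM. This is nearly linear when $N=n^{O(1)}$ and $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$; earlier nearly linear algorithms for the problem are randomized. A second deterministic algorithm takes time $m\exp(O(\log^{2/3}n\,\log\log n))\log(nN)$ at every density, lowering the exponent $5/6$ in the best previous deterministic bound. The second bound also holds for minimum-cost circulations with polynomially bounded integer capacities.

**Key words.** assignment problem, matching, networks, scaling, derandomization

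**AMS subject classifications.** 68Q25, 68R10, 05C70, 90C35

## 1. Introduction.

The assignment problem asks for a cheapest perfect matching in a bipartite graph. Gabow and Tarjan [GT, Theorem 2.1] solved it deterministically in $O(\sqrt n\,m\log(nN))$ time. This paper replaces the factor $\sqrt n$ by a power of $\log n$ whenever $m\ge n^{1+\varepsilon}$, still without randomization. More precisely, we prove the two worst-case bounds

$$(m\log^{O(1)}n+n^{1+o(1)})\log(nN)\qquad\text{and}\qquad m\exp(O(\log^{2/3}n\,\log\log n))\log(nN).$$

They appear as Theorems 4.2 and 4.1, respectively. Costs must be integers, and a machine word is assumed to hold $\Theta(\log(nN))$ bits. Table 1 compares the results with the best deterministic bounds known to us.

TABLE 1. *Deterministic time bounds.*

| Problem | Earlier bound | New bound |
|---|---|---|
| Assignment, $m\ge n^{1+\varepsilon}$ | $m\exp(O(\log^{5/6}n\log\log n))$ [B24] | $m\log^{O(1)}n$ |
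| Maximum bipartite matching, $m\ge n^{1+\varepsilon}$ | as in the first row, or $n^2\log^{O(1)}n$ [BBLST] | $m\log^{O(1)}n$ |
| Assignment, any density | as in the first row | $m\exp(O(\log^{2/3}n\log\log n))$ |
| Minimum-cost circulation | as in the first row | $m\exp(O(\log^{2/3}n\log\log n))$ |

*Costs and capacities are integers of magnitude $n^{O(1)}$, and $\varepsilon>0$ is fixed. Larger costs multiply the new bounds by $\log(nN)$.*

The bound of [GT] has been improved mainly by interior point methods. For polynomially bounded costs, van den Brand et al. [B20] obtained randomized time $(m+n^{3/2})\log^{O(1)}n$, and Chen et al. [C22] obtained randomized time $m^{1+o(1)}$. The latter bound was made deterministic in [B23] and sharpened in [B24]. Bernstein et al. [BBLST] gave a deterministic algorithm that is nearly linear on the densest graphs, for matching without costs. Most recently, Wice [W] solved minimum-cost flow in nearly linear expected time. We do not improve that randomized bound. For the assignment problem with $m\ge n^{1+\varepsilon}$, we match it deterministically up to logarithmic factors.

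The closest earlier work is [W], and our outer loop follows its plan. The plan is to follow the central path in large steps, writing each change of dual variables as a combination, of small $\ell_1$ norm, of the cuts in a static congestion approximator. Wice uses randomness both to find the combination and to construct the cuts. We replace both uses.

To find the combination, we give a deterministic solver for sparse linear inequalities whose time is nearly linear in the size of the system plus the $\ell_1$ norm of a solution. It simulates the coupled exponential updates that [GK] and [KY] implement by sampling. The new ingredient is a rule for rounding and damping that pays for the simulation error.

Constructing the cuts requires expander decomposition, for which we know no deterministic nearly linear algorithm. We therefore move the current flow onto $n\log^{O(1)}n$ edges, preserving its value at every vertex and losing at most a polylogarithmic factor across any cut. Only sparse graphs are ever decomposed. That vertex capacities make deterministic expander routines affordable was observed, in another setting, in [BBLST]. Our analysis uses the entropy argument of [KKOV], with partitions in place of bisections as in [HHG]. The approximator adapts the constructions of [LRW], [FLL] and the trimming of [SW]. The recursion behind our second bound is modeled on Peng's [P].

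Section 2 reduces the assignment problem to the construction of cuts. Section 3 gives the solver. Section 4 constructs the cuts and derives the time bounds, and § 5 contains concluding remarks. We first fix terminology.

The notation $\tilde O$ hides a fixed power of $\log n$. We assume $n\le m\le n^{O(1)}$ and that $n$ exceeds a suitable constant. A number is *short* if it is a binary fraction with $O(\log n)$ bits. For a vector $x$, $x(S)$ is the sum of its entries on $S$. For a vertex set $S$, $1_S$ is its indicator and $\partial S$ is the set of edges or arcs with exactly one end in $S$. A *flow* is a real vector $x$ on the arcs, and $Bx$ is its vector of net outflows. A *demand* is a vector $d$ on the vertex set $V$ with $d(V)=0$.

An *$\alpha$-approximator* for capacities $u$ is a family $\mathcal S$ of nonempty proper subsets of $V$ with two properties. Each vertex lies in $O(\log n)$ of the sets. Any demand with $|d(S)|\le u(\partial S)$ for all $S\in\mathcal S$ has $|d(S)|\le\alpha u(\partial S)$ for all $S\subseteq V$. By the max-flow min-cut theorem, such a demand equals $Bg$ for a flow with $|g|\le\alpha u$.

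An *expander decomposition of quality $\gamma$* of a graph with $p\le n^{O(1)}$ edges deletes at most $p/\log^2n$ edges so that each remaining component $C$ has conductance at least $1/\gamma$. That is, in the remaining graph $\min\{\deg(S),\deg(C-S)\}\le\gamma|\partial S|$ for all $S\subseteq C$. We use two deterministic algorithms.

**(E1)** Chuzhoy [Ch] deletes a fraction $\delta$ of the edges and obtains conductance $\delta/\log^{O(1)}p$, in time $p^{1+o(1)}\delta^{-O(1)}$. Thus quality $\tilde O(1)$ takes time $pn^{o(1)}$.

**(E2)** Given $\varphi$ and $r=O(\log p)$, the algorithm of [CGLNPS] finds, in time $p^{1+O(1/r)}(\log p)^{O(r^2)}\varphi^{-O(1)}$, a cut of at most $\varphi p(\log p)^{O(r^2)}$ edges. Either both sides have at least a third of the volume, or one side has at least half the volume and induces a graph of conductance at least $\varphi$. Recursing, with $r=\lceil\log^{1/3}p\rceil$, gives a decomposition whose quality and time per edge are both $\exp(O(\log^{2/3}n\log\log n))$.

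Both apply to multigraphs: subdivide every edge, and delete an edge if either half is deleted.

## 2. The assignment algorithm.

It is no harder to treat the *transportation problem*. Direct every edge from side $V_0$ to side $V_1$, each side having at most $n$ vertices. We are given an integral demand $b$ that is nonnegative on $V_0$ and nonpositive on $V_1$, with total supply $1\le U=b(V_0)\le n^{O(1)}$. A flow is *feasible* if $x\ge0$ and $Bx=b$. We assume that a feasible flow exists, and seek an integral one of minimum cost $c^*$.

The assignment problem has $b=\pm1$. Its feasibility can be ensured by adding $n$ disjoint edges of cost $2nN+1$, which an optimum uses only if the given graph has no perfect matching.

Dual variables $y$ give arc $e=uv$ the *slack* $s_e=c_e-y(u)+y(v)$. They are *feasible* if $s\ge0$. Every feasible flow satisfies

$$s^Tx=c^Tx-b^Ty.\tag{1}$$

### 2.1. Scaling and rounding.

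The *main routine* maintains a power of two $\sigma$ and feasible duals with $c^*-b^Ty\le4U\sigma$. Initially $N\le\sigma<2N$, and $y$ is $-N$ on $V_0$ and $0$ on $V_1$. Put $W=8U$. Each *scale* performs the following steps.

*Step* 1. Give each edge the cost $w_e=\min\{\lfloor s_e/\sigma\rfloor,W\}$. Add a *root* of demand zero, joined to every vertex in both directions by arcs of cost $W$.

*Step* 2. In this network, find an integral flow $x$ of minimum cost $w^*$ and feasible duals $y'$ with $b^Ty'\ge w^*-1/2$.

*Step* 3. Set $y\leftarrow y+\sigma y'$. If $2U\sigma<1$, return $x$. Otherwise halve $\sigma$. □

The new duals are feasible because $\sigma w_e\le s_e$. Since $w^*\le4U$, the flow $x$ uses no arc of cost $W$. Its total slack before Step 3 is therefore at most $\sigma(w^*+U)$, and afterwards at most $\sigma(U+1/2)\le2U\sigma$. By (1) the invariant is preserved and the returned flow is optimum. There are $O(\log(nN))$ scales.

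Step 2 will use the following form of bitwise flow rounding (cf. [Co]).

LEMMA 2.1. *Let $x\ge0$ be an integral flow on $p$ arcs of the network, and let a linear objective be given, all numbers being short. For $J=O(\log n)$, one can find in $\tilde O(p+n)$ time integral flows $x^1,x^0\ge0$ on these arcs such that $2^Jx^1+x^0$ has the same net outflows as $x$ and no larger objective. The flow $x^0$ has at most $2nJ$ nonzeros, with sum at most $2^{J+1}n$. If $2^J$ divides every entry of $Bx$, then $x^0=0$.*

*Proof.* For $j=0,\ldots,J-1$, take the arcs whose value is an odd multiple of $2^j$. Ignoring directions, partition them into cycles and a forest. Push $2^j$ around each cycle in a direction that does not increase the objective. Transfer $2^j$ from each forest arc to $x^0$. All remaining values are now nonnegative multiples of $2^{j+1}$. In the divisible case the arcs taken have even degree at every vertex, so the forest is empty. □

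### 2.2. A phase.

For the rest of § 2, slacks refer to the costs $w$ in the network of Step 1, which has $\bar m=O(m)$ arcs. Call $y$ *$\mu$-central* if all slacks are positive and some feasible flow $x$ satisfies

$$x_es_e\ge\mu\ \text{ for every }e,\qquad s^Tx\le2400\,\bar m\mu .$$

The algorithm need not know this *witness* $x$.

To start, let $\mu$ be the least power of two that is at least $UW$. Let $y$ be $-W/4$ on $V_0$, $W/4$ on $V_1$, and $0$ at the root. All slacks lie between $W/2$ and $3W/2$. Put $2\mu/W$ on each arc, and correct the imbalances by adding flow on root arcs. This flow has $s^Tx\le9\bar m\mu+3UW$, so it is a witness.

A *phase* converts $\mu$-central duals into $(\mu/2)$-central duals. Phases are executed until $2400\bar m\mu\le1/2$, so there are $O(\log n)$ of them. By (1), the final duals are as required in Step 2.

Let $a_e$ be $\mu/s_e$ rounded down to a power of two. A *cut model of quality $\alpha$* for $a$ consists of a flow $a'\ge0$ with short entries and an $\alpha$-approximator $\mathcal S$ for the capacities $a'$, such that

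$$Ba'=Ba,\qquad\sum_e a'_e/a_e=\bar m,\qquad a(\partial S)\le\alpha a'(\partial S)\ \text{ for all }S\subseteq V.\tag{2}$$

Take $\alpha\ge1$ to be a power of two, and put $\Lambda=4\alpha^2$ and $\epsilon=1/(32\Lambda)$.

Suppose a demand has $|d(S)|\le a(\partial S)$ for all $S\in\mathcal S$. Then $d=Bg$ for some $g$ with $|g|\le\Lambda a'$. For any such $g$, the flow $f=g+\Lambda(a'-a)$ satisfies

$$Bf=d,\qquad f\ge-\Lambda a,\qquad s^Tf\le2\Lambda s^Ta'\le2\Lambda\bar m\mu.\tag{3}$$

Thus $d$ can be routed cheaply while removing little flow from any arc. Much flow may be added to an arc, which is harmless because arcs have no capacities.

The phase uses a system with an unknown $\xi_e$ for each arc and an unknown $\pi_S$ for each $S\in\mathcal S$. They describe a flow $x'$ and a dual change $\Delta$:

$$x'_e=a_e\xi_e,\qquad\Delta=\mu\sum_{S\in\mathcal S}\frac{\pi_S1_S}{a(\partial S)}.$$

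For $e=uv$ define $M_{eS}=a_e(1_S(u)-1_S(v))/a(\partial S)$. Write $\zeta_e$ for $a_es_e/\mu-(M\pi)_e$. This is $a_e/\mu$ times the slack of $e$ under $y+\Delta$. The system is

$$\xi_e\ge\tfrac14,\qquad\zeta_e\ge\tfrac18,\qquad\xi_e+\zeta_e\ge30\qquad\text{for every arc }e,\tag{4}$$

$$(M^T\xi)_S=b(S)/a(\partial S)\qquad\text{for every }S\in\mathcal S,\tag{5}$$

$$(s^Tx'-b^T\Delta)/(\bar m\mu)\le900.\tag{6}$$

**procedure** *phase*.

*Step* 1. Construct a cut model for $a$.

*Step* 2. Find $\xi,\pi$ satisfying each constraint of (4)–(6) to within $\epsilon$.

*Step* 3. Add $\Delta$ to $y$, shift $y$ to be zero at the root, and round it to short numbers. Halve $\mu$. □

The rounding is made fine enough to change each $\zeta_e$ by at most $1/32$ and $b^Ty$ by at most $\bar m\mu$.

LEMMA 2.2. *If $y$ is $\mu$-central, system (4)–(6) has a solution of $\ell_1$ norm $O(\Lambda\bar m)$.*

*Proof.* Let $x$ be a witness. Since $s>0$, the function $s^Tz-400\mu\sum_e\ln z_e$ attains a minimum over positive feasible flows $z$, say at $x^c$. The Lagrange conditions give duals $y^c$ whose slacks satisfy $x^c_es^c_e=400\mu$. Put
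$$\hat x=\tfrac34x^c+\tfrac14x,\qquad\hat y=\tfrac34y^c+\tfrac14y,$$
and let $\hat s$ be the slacks of $\hat y$.

Take $\xi_e=\hat x_e/a_e$ and $\zeta_e=a_e\hat s_e/\mu$. Since $x\ge a$ and $a_es_e>\mu/2$, we have $\xi_e\ge1/4$ and $\zeta_e\ge1/8$. Also $\xi_e\zeta_e\ge(9/16)400=225$, so $\xi_e+\zeta_e\ge30$. Feasibility of $\hat x$ gives (5). By (1), $\hat s^T\hat x\le(300+600)\bar m\mu$, which is (6) for $\Delta=\hat y-y$. Equation (1) also gives

$$s^T\hat x+\hat s^Tx=s^Tx+\hat s^T\hat x=O(\bar m\mu).$$

Hence $\|\xi\|_1=O(\bar m)$ and $\hat s^Ta=O(\bar m\mu)$.

It remains to express $\hat y-y$ by a vector $\pi$, up to an irrelevant additive constant. By linear programming duality, the least possible $\|\pi\|_1$ is the maximum of $d^T(\hat y-y)/\mu$ over demands with $|d(S)|\le a(\partial S)$ on $\mathcal S$. For such a demand, (3) gives

$$d^T(\hat y-y)=s^Tf-\hat s^Tf\le2\Lambda\bar m\mu+\Lambda\hat s^Ta=O(\Lambda\bar m\mu).\qquad\square$$

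LEMMA 2.3. *A phase produces $(\mu/2)$-central duals, and no slack shrinks by a factor greater than $16$.*

*Proof.* By (5), the demand $d=(b-Bx')/\epsilon$ has $|d(S)|\le a(\partial S)$ on $\mathcal S$. Take $f$ from (3) and put $x''=x'+\epsilon f$. Then $Bx''=b$ and $x''_e/a_e\ge\xi_e-1/32$.

Let $s''$ be the new slacks. By (4), both $x''_e/a_e$ and $a_es''_e/\mu$ are at least $1/16$, and their sum is at least $29$. Thus $x''_es''_e\ge\mu/2$ and $s''_e\ge s_e/16$. By (1), (3), and (6), $s''^Tx''\le903\bar m\mu$. So $x''$ is a witness. □

The root arcs keep $|y|\le W$. By the lemma, all slacks and all $a_e$ therefore stay between $n^{-O(1)}$ and $n^{O(1)}$. This justifies the use of short numbers.

To implement Step 2, call a system of inequalities *$k$-tame* if its rows can be classified as *narrow* or *wide* so that the following hold.

- A narrow row has at most $k$ nonzeros, and a wide row has absolute sum at most $k$.
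- Each column has absolute sum at most $k$ in the narrow rows, and at most $k$ nonzeros in the wide rows.

The next lemma is proved in § 3.

LEMMA 2.4. *Let $Av\le\beta$ be an $O(\log n)$-tame system with at most $q$ rows, columns, and nonzeros, whose entries are rationals of $O(\log n)$ bits. Suppose it has a solution of $\ell_1$ norm at most a given $R$. Let $0<\epsilon\le1$ and $q,R,1/\epsilon\le n^{O(1)}$. Then a vector $v$ of short numbers with $Av\le\beta+\epsilon$ can be found deterministically in $\tilde O(q+R/\epsilon)$ time.*

In our system let (4) be narrow and (5)–(6) wide. Each column of $M$ has absolute sum one, and each row of $M$ has $O(\log n)$ nonzeros. Only the absolute sum of (6) needs checking. Its $\xi$-coefficients sum to at most one. Since $|b(S)|\le x(\partial S)$ for a witness $x$, its $\pi$-coefficients have absolute sum

$$\frac1{\bar m}\sum_{S\in\mathcal S}\frac{|b(S)|}{a(\partial S)}\le\frac{O(\log n)}{\bar m}\sum_e\frac{x_e}{a_e}=O(\log n).$$

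Thus Step 2 takes $\tilde O(\alpha^4m)$ time.

### 2.3. Recovering the flow.

In the last phase we compute a close approximation to the witness $x''$. Suppose a demand has $|d(S)|\le\lambda a'(\partial S)$ on $\mathcal S$. Use unknowns $v_e=g_e/(\lambda a'_e)$ on the support of $a'$. Impose $|v_e|\le\alpha$, and for $S\in\mathcal S$ impose the equation $(Bg)(S)=d(S)$, divided by $\lambda a'(\partial S)$. This system is $O(\log n)$-tame and has a solution of norm at most $\alpha\bar m$. Lemma 2.4 with error $1/2$ gives $|g|\le2\alpha\lambda a'$, and $d-Bg$ satisfies the hypothesis with $\lambda/2$.

Start with $d=b-Bx'$ and $\lambda=\epsilon\alpha$, and repeat $O(\log n)$ times. The sum $g$ of the flows found has $|g|\le a'/32$, and the remaining demand is below any prescribed inverse polynomial. As in Lemma 2.3, the flow $x'+g+(a'-a)/32$ is nonnegative. Route the remaining demand on root arcs. The result is a feasible flow of short numbers whose total slack, under the final duals, is at most $3/4$.

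This flow costs less than $w^*+1$. Scale it to integers and apply the last case of Lemma 2.1. We obtain an integral feasible flow of no greater cost, which must be optimum.

THEOREM 2.1. *A feasible transportation problem with integer costs and total supply $n^{O(1)}$ can be solved deterministically by constructing $O(\log n\log(nN))$ cut models. If they have quality $\alpha\le n^{O(1)}$, the additional time is $\tilde O(\alpha^4m)$ per model.* □

## 3. Solving sparse inequalities.

This section proves Lemma 2.4. Section 3.1 treats matrices with sparse rows and columns, and § 3.2 reduces tame systems to that case. Notation is local to the section.

### 3.1. The solver.

Let $A$ have $q$ rows and columns in total, at most $k$ nonzeros in each row and column, and entries in $[-1,1]$. Suppose $Av^*\le\beta$ for some $v^*\ge0$ with $\|v^*\|_1\le R$, where $q\le R\le n^{O(1)}$. All data are short. We may lower each $\beta_i$ to at most $R$, and then $|\beta_i|\le R$. Define

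$$K=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad\bar\beta=\begin{pmatrix}\beta\\0\end{pmatrix}.$$

The solver maintains a time $t$ and a vector $z=(z^{\rm row},z^{\rm col})\ge0$, both initially zero. Write

$$\theta=Kz-t\bar\beta,\qquad E_i=e^{\theta_i}.$$

Its aim is to advance $t$ while keeping every $\theta_i$ at most $O(\log R)$.

Each $E_i$ is tracked by an integer $h_i\ge0$, initially $1$. For integers $h\ge0$, fix short thresholds with $e^{r_h}\in[h+0.6,h+0.7]$. For $h\ge1$ also fix $l_h$ with $e^{l_h}\in[h-0.7,h-0.6]$, and let $l_0=-\infty$. A threshold can be computed in $\tilde O(1)$ time. Let $h^2$ be the vector with entries $h_i^2$, and put

$$\omega=Kh^2-\bar\beta,\qquad\sigma_i=1+\sum_j|K_{ij}|(h_j+1).$$

Let $T$ be the largest power of two not exceeding $1/(2000k)$. Let $\tau\le T$ be a small power of two, specified below.

**procedure** *solve*. Repeat the following steps until $t=T$, and then return $z^{\rm col}/T$.

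*Step* 1. If some $i$ has $\omega_i\ge9\sigma_i$, do a *push*: increase $z_i$ by the largest power of two $\eta\le1/(20\sigma_i)$. Otherwise do a *tick*: increase $z$ by $\tau h^2$ and $t$ by $\tau$.

*Step* 2. For each $i$, increment $h_i$ if $\theta_i\ge r_{h_i}$, and decrement it if $\theta_i\le l_{h_i}$. □

LEMMA 3.1. *The procedure returns $v\ge0$ with $Av\le\beta+O(k\log R)$ and $\|v\|_1=O(kR\log R)$. It can be implemented in $\tilde O(kR)$ time.*

*Proof.* Put $Q=\sum_iE_i^2$ and $L=R\ln(4R)\ge q$. We show by induction that $Q\le56L$ after every iteration. Given this bound at the start of a tick, $h$ and $\omega$ are polynomially bounded. So we can fix $\tau=n^{-O(1)}$ in advance such that $\tau(h_i+1)|\omega_i|\le1/20$.

View Step 1 as a continuous linear motion. As long as $E_j\le h_j+1$ for all $j$, a push changes the $E_j$ by at most $\eta\sigma_i\le1/20$ in total, and a tick changes each by at most $1/20$. Step 2 then ensures that $|E_i-h_i|\le3/4$ at all times. Just after $h_i$ changes we have $|E_i-h_i|\le0.4$, so $E_i$ moves by at least $0.2$ before each change of $h_i$. Since $h_i\le4E_i$, we also have

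$$|E_i^2-h_i^2|\le4E_i.\tag{7}$$

Let $P$ be the sum of $\eta\sigma_i$ over all pushes so far. Let $D$ be the sum of all increases of the $E_i$ during ticks. The $E_i$ start at $1$ and stay positive, so their total variation is at most $2P+2D+q$.

Consider the potential $\Phi=Q/2+\bar\beta^Tz$, initially $q/2$. By (7),

$$d\Phi\le(h^2)^Td\theta+\bar\beta^Tdz+4\sum_i|dE_i|.$$

Since $K$ is skew-symmetric, the first two terms cancel during a tick. Over a push they total $-\eta\omega_i\le-9\eta\sigma_i$. Hence

$$\Phi\le q/2-9P+4(2P+2D+q)\le8D-P+5L.\tag{8}$$

For a lower bound, use $z^{\rm row}\ge0$ and $Av^*\le\beta$ to get $\bar\beta^Tz\ge-\sum_jv^*_j\theta_j$, the sum being over column indices. If $E_j\le4R$, then $v^*_j\theta_j\le v^*_j\ln(4R)$. Otherwise $v^*_j\theta_j\le RE_j\le E_j^2/4$. Thus $\Phi\ge Q/4-L$, and (8) gives

$$Q/4+P\le8D+6L.\tag{9}$$

A tick occurs only when every $\omega_i<9\sigma_i$. It therefore increases $D$ by at most

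$$9\tau\sum_i(h_i+1)\sigma_i\le18k\tau\sum_i(h_i+1)^2\le36k\tau(Q+4q)\le1152k\tau(D+L),$$

where $Q$ and $D$ are evaluated before the tick. Consequently $D+L\le Le^{1152kT}\le2L$. By (9), $Q\le56L$ and $P\le14L$. This completes the induction.

Each push adds at least $1/40$ to $P$, so there are $O(L)$ pushes. The bound on total variation shows that there are $O(L)$ changes to the $h_i$. At termination $Az^{\rm col}-T\beta\le\frac12\ln(56L)$ and $\|z\|_1=O(L)$, which gives the claims about $v$.

Ticks are not executed individually. Between pushes and changes of $h$, each $z_i$ and $\theta_i$ is linear in $t$, and is stored as a value, a time stamp, and a slope. A heap holds the first tick at which each $\theta_i$ reaches a threshold, and a list holds the indices that allow a push. When the list is empty, $t$ jumps to the smallest key or to $T$, whichever comes first. A push or a change of $h_i$ affects at most $k+1$ records. All stored numbers are short, so the total time is $\tilde O(kL)$. □

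### 3.2. Tame systems.

*Proof of Lemma* 2.4. The procedure below returns a vector of norm $n^{O(1)}$, with a bound independent of the precision of the data. We may therefore round coefficients to sufficiently precise short numbers, relaxing the right-hand sides slightly to preserve a solution. We do this for the given system and again for the system constructed from it.

Let the system be $k$-tame, and divide it by $k$. For each column $j$, build a balanced binary tree whose leaves are its nonzeros in narrow rows. For each wide row, build such a tree on its nonzeros. The *weight* of a node is the absolute sum of the entries below it, which is at most one. Give every node a new unknown, and impose the following equations.

- In the tree of column $j$, the root equals its weight times $v_j$. Any other node equals its parent times the ratio of its weight to the parent's weight.
- In the tree of wide row $i$, the leaf for $A_{ij}$ equals $\operatorname{sign}(A_{ij})v_j$. An internal node equals the average of its children, weighted by their weights.

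Rewrite each narrow row as a signed sum of leaves of column trees. Rewrite each wide row as its root times the root's weight. The new system has $O(q)$ rows and columns, each with $O(k)$ nonzeros of magnitude at most one.

A solution $v^*$ extends to the new system. Each level of the tree of column $j$ has norm at most $|v^*_j|$. Each level of the row trees, taken together, has norm at most $k\|v^*\|_1$. So the extension has norm $\tilde O(R)$.

Conversely, suppose all new constraints hold to within $\epsilon'$. Errors are not amplified going down a column tree or up a row tree. Each column leaf and each row root is thus within $O(\epsilon'\log n)$ of its intended value. The original inequalities hold to within $O(k^2\epsilon'\log n)$, so some $\epsilon'=\epsilon/\tilde O(1)$ suffices.

Finally, write each equation as two inequalities and each unknown as a difference of nonnegative unknowns. Multiply the right-hand sides by a sufficiently large power of two of order $(k\log n)/\epsilon'$. Apply Lemma 3.1 and divide the answer by the same factor. The time is $\tilde O(q+R/\epsilon)$. □

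## 4. Cut models and time bounds.

Section 4.1 builds an approximator from expander decompositions and maximum flows. Section 4.2 computes those flows recursively, giving the bound for all densities. Section 4.3 gives the nearly linear bound, and § 4.4 lists extensions.

### 4.1. Constructing an approximator.

We begin with a version of the entropy argument of [KKOV].

LEMMA 4.1. *Let a finite set $Y$ have nonnegative weights with sum $w>0$. Let $X_1,\ldots,X_T$ be weighted graphs on $Y$, in each of which the degree of a vertex is at most its weight. Suppose that for each $t$, some partition of $Y$ is crossed by weight at least $\kappa w$ in $X_t$, and by total weight at most $\kappa w/2$ in $X_1,\ldots,X_{t-1}$. Then $T\le4\kappa^{-2}\ln|Y|$.*

*Proof.* Choose $Y_0\in Y$ with probability proportional to weight. Obtain $Y'_t$ from $Y_{t-1}$ by following each incident edge of $X_t$ with probability equal to its weight divided by the weight of $Y_{t-1}$, and otherwise staying put. Let $Y_t$ be $Y_{t-1}$ or $Y'_t$ according to a fair coin. All these variables have the same distribution.

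In the $t$th partition, $Y_{t-1}$ is separated from $Y_0$ with probability at most $\kappa/2$. The variable $Y'_t$ is separated from $Y_0$ with probability at least $2\kappa-\kappa/2$. Hence the laws of $(Y_0,Y_{t-1})$ and $(Y_0,Y'_t)$ are at total variation distance at least $\kappa$.

By the data processing inequality, the second law has no less entropy than the first. The law of $(Y_0,Y_t)$ is their average. By Pinsker's inequality its entropy exceeds their mean entropy by at least $\kappa^2/2$. These entropies lie between $0$ and $2\ln|Y|$. □

For the rest of this subsection, $H$ is a connected multigraph with vertex set $V$ and positive integer capacities $u\le n^{O(1)}$. Put $p=|E(H)|+2|V|\le n^{O(1)}$. A *call* is either an expander decomposition of quality $\gamma$ on $\tilde O(p)$ edges, or a maximum flow on $O(p)$ arcs with integer capacities $n^{O(1)}$. Each construction below uses $\tilde O(1)$ calls and $\tilde O(p)$ other work, independently of $\gamma$.

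LEMMA 4.2. *Given integer vertex weights $0\le\nu\le n^{O(1)}$, not all zero, one can construct a partition $\mathcal Q$ of $V$ and weights $0\le\nu'\le\nu$ such that*

(a) *the edges crossing $\mathcal Q$ have capacity at most $\nu(V)/128$, and $\nu'(V)\ge\nu(V)/4$;*

(b) *every $S\subseteq V$ has $\sum_{Q\in\mathcal Q}\min\{\nu'(Q\cap S),\nu'(Q-S)\}\le\tilde O(\gamma)\,u(\partial S)$.*

*Proof.* Put $\tau=\nu(V)/(100p)$ and place $\lfloor\nu(v)/\tau\rfloor$ *tokens* at each vertex $v$. Their number $k$ lies between $99p$ and $100p$. Let $k_Q$ be the number in $Q$. Start with $\mathcal Q=\{V\}$ and an edgeless multigraph $X$ on the tokens. Repeat the following round.

*Step* 1. Compute an expander decomposition of a copy of $X$, and call its components *groups*. A set $Q\in\mathcal Q$ is *settled* if one group contains at least $2k_Q/3$ of its tokens. Stop if the settled sets contain at least half of all tokens.

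*Step* 2. In each unsettled $Q$, divide the tokens into sources and sinks, at least $k_Q/3$ of each, keeping tokens of the same group together. This is possible because no group has $2k_Q/3$ of them. Find a maximum flow in $H[Q]$, giving each token capacity one and each edge capacity $\lceil\log n\rceil^2u_e/\tau$. One call handles all the sets.

*Step* 3. Split each unsettled $Q$ whose flow is less than $k_Q/6$ along a minimum cut. Decompose the other flows into at most $p$ paths in all. Round the path values down to integers, and match that many source and sink tokens at the ends of each path. If the matching has at least $k/40$ edges, add it to $X$.

The ends and values of the paths are found in $\tilde O(p)$ time with dynamic trees [ST].

Every matched pair lies in different groups. During the first $O(\log n)$ additions, only $O(k/\log n)\le k/80$ earlier edges join different groups. By Lemma 4.1 with $\kappa=1/40$, there are $O(\log n)$ additions.

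In a complete round without an addition, the split sets contain at least $k/4$ tokens. Otherwise the matching would have at least $k/24-p\ge k/40$ edges. Each side of a split of $Q$ has at least $k_Q/6$ tokens. Hence $\sum_Qk_Q\log k_Q$ drops by $\Omega(k)$, and there are $O(\log n)$ such rounds.

A round cuts capacity at most $\nu(V)/\log^2n$, which gives the first claim of (a). At the end, select in each settled set the tokens of its largest group. Let $\nu'(v)$ be $\tau$ times the number selected at $v$. Then $\nu'(V)\ge\tau k/3\ge\nu(V)/4$.

For (b), the paths show that $S$ separates at most $\tilde O(u(\partial S)/\tau)$ edges of $X$. In each group mark the tokens inside $S$ or those outside, whichever are fewer. By expansion, $\tilde O(\gamma u(\partial S)/\tau)$ tokens are marked. In each $Q$, all selected tokens on one side of $S$ are marked. □

LEMMA 4.3. *Given $\nu$ as above, one can construct disjoint sets $C_1,C_2,\ldots$, with union $C$, that have the following properties. Let $\lambda(v)$ be the capacity of the edges at $v$ in $E'=\bigcup_j\partial C_j$, and put $\nu^+=\lambda+\nu1_{V-C}$.*

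(a) *$\nu^+(V)\le\frac78\nu(V)$.*

(b) *$\nu^+(A)\le\nu(A)+3u(\partial A)$ for every $A\subseteq V$.*

(c) *For every $S\subseteq V$, one of $C_j\cap S$ and $C_j-S$ can be chosen for each $j$ so that the union $A$ of the choices has $\nu(A)+u(\partial A)\le\tilde O(\gamma)\,u(\partial S)$.*

*Proof.* Apply Lemma 4.2. Let $\lambda_0(v)$ be the capacity of the edges at $v$ that cross $\mathcal Q$. Let $u_0$ be $u$ with all such edges set to zero. By one minimum cut computation, find $Z\subseteq V$ minimizing

$$F(Z)=(\lambda_0+\nu/64)(V-Z)+u_0(\partial Z)+\nu'(Z)/2 .$$

The sets $C_j$ are the nonempty sets $Q-Z$.

We have $F(Z)\le F(\emptyset)\le\nu(V)/32$. Since $\lambda(C)=\lambda_0(C)+u_0(\partial Z)$, this gives $\lambda(V)\le2\lambda(C)\le\nu(V)/16$. It also gives $\nu'(Z)\le\nu(V)/16$, so $\nu(C)\ge3\nu(V)/16$. Part (a) follows.

For $A\subseteq C$, the inequality $F(Z\cup A)\ge F(Z)$ reads

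$$\lambda(A)+\nu(A)/64\le\nu'(A)/2+u(\partial A-E').\tag{10}$$

For arbitrary $A$, apply (10) to $A\cap C$ to get $\lambda(A\cap C)\le\nu(A\cap C)/2+u(\partial A)$. An edge of $E'$ at a vertex of $A-C$ either ends in $A\cap C$ or belongs to $\partial A$. So $\lambda(A)\le2\lambda(A\cap C)+u(\partial A)$, which proves (b).

For (c), choose in each $C_j$ the side of smaller $\nu'$-weight. Lemma 4.2(b) bounds $\nu'(A)$, and $\partial A-E'\subseteq\partial S$. Thus (10) bounds both $\nu(A)$ and $\lambda(A)$. Finally, $u(\partial A)\le u(\partial S)+\lambda(A)$. □

LEMMA 4.4. *An $\tilde O(\gamma)$-approximator for $H$ can be constructed with $\tilde O(1)$ calls and $\tilde O(p)$ other work.*

*Proof.* Let $\mathcal P_0$ be the partition into singletons and $\nu_0$ the weighted degree. While $\nu_i\ne0$, apply Lemma 4.3 to $\nu_i$ and set $\nu_{i+1}=\nu_i^+$. Let $\mathcal P_{i+1}$ consist of the sets $C_j$ and the nonempty sets $P-C$ for $P\in\mathcal P_i$.

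By induction, $\nu_i(v)$ is at least the capacity of the edges at $v$ that cross $\mathcal P_i$. The weights are integers, so $\nu_\ell=0$ for some $\ell=O(\log n)$. Then $\mathcal P_\ell=\{V\}$, because $H$ is connected. Let $\mathcal S$ consist of the nonempty proper sets $P\cap P'$ with $P\in\mathcal P_i$, $P'\in\mathcal P_{i+1}$, and $i<\ell$. Each vertex lies in at most $\ell$ of them.

Fix $S\subseteq V$, and let $A_i$ be the set given by Lemma 4.3(c) for $\nu_i$. By parts (b) and (c) of that lemma,

$$\nu_i(A_j)\le\tilde O(\gamma)\,u(\partial S)\qquad\text{for all }i\ge j.\tag{11}$$

Put $\chi_0=1_S$. Obtain $\chi_{i+1}$ from $\chi_i$ by overwriting each $C_j$ of step $i$, with $0$ if $C_j\cap S$ was chosen and with $1$ otherwise. Then $\chi_i$ is constant on each part of $\mathcal P_i$, and agrees with $1_S$ outside $A_0\cup\cdots\cup A_{i-1}$.

It follows that $\chi_i-\chi_{i+1}$ is a signed sum of indicators of disjoint sets $P\cap P'$ contained in $A_0\cup\cdots\cup A_i$. Each has boundary capacity at most $(\nu_i+\nu_{i+1})(P\cap P')$. Let $d$ be a demand that respects the capacities of the cuts in $\mathcal S$. By (11), $|d^T(\chi_i-\chi_{i+1})|\le\tilde O(\gamma)u(\partial S)$. Sum over $i$, noting that $d^T\chi_\ell=0$. □

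### 4.2. Graphs of any density.

Here we take $a'=a$, so a cut model is just an approximator for $a$. Before applying Lemma 4.4 we shrink the network in two stages. Let $K=\tilde O(1)$ be a parameter, and use (E2) for all decompositions.

The first stage contracts edges, deleting loops but keeping parallel edges. While there are more than $\bar m/K$ vertices, at least half of them meet at most $4K$ edges. Each such vertex picks a heaviest incident edge, with ties broken by a fixed order. The picked edges form a forest. Two-coloring it yields a set $I$ of picking vertices, at least a quarter of all vertices, whose picked edges lead out of $I$. Add each member of $I$, regarded as a set of original vertices, to $\mathcal S$. Then contract its picked edge.

Consider a set $S$ of vertices before this round. Form $S'$ by moving each member of $I$ to the side containing the other end of its picked edge. The moved vertices have total boundary capacity at most $4Ka(\partial S)$. So for a demand respecting the capacities of the cuts in $\mathcal S$,

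$$|d(S)-d(S')|\le4Ka(\partial S),\qquad a(\partial S')\le(4K+1)a(\partial S).$$

There are $O(\log K)$ rounds. Hence an approximator for the contracted graph, together with the added sets, is an approximator for $a$ with quality worse by a factor $K^{O(\log K)}$.

The second stage reduces the number of edges. For each of the $O(\log n)$ capacity values, decompose the edges of that capacity, then decompose the deleted edges, and so on. This partitions the edges into expanders, with each vertex in $O(\log^2n)$ of them. Replace each expander by a star with a new center, giving the edge to $v$ the weighted degree of $v$ in that expander. The resulting graph $H$ has $O((\bar m/K)\log^2n)$ edges.

Removing the centers from a vertex set of $H$ gives a cut of the contracted graph of no greater capacity. Conversely, any cut of the contracted graph extends to a cut of $H$ of at most $\gamma$ times its capacity, by placing each center on its heavier side. Apply Lemma 4.4 to $H$, with capacities scaled to integers. Remove the centers from its sets and discard trivial sets. Extending demands by zero on the centers shows that the result is an $\tilde O(\gamma^2)$-approximator for the contracted graph. We thus obtain a cut model of quality $\tilde O(\gamma^2)K^{O(\log K)}$.

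It remains to compute the maximum flows. A circulation problem with capacities $u$ and costs $c$ becomes a transportation problem as follows. Make each arc $e=vw$ a source of supply $u_e$, joined to $v$ at cost $0$ and to $w$ at cost $c_e$. Let each original vertex absorb the total capacity of its outgoing arcs.

By capacity scaling [G], a maximum flow on $p$ arcs with capacities $n^{O(1)}$ reduces to $O(\log n)$ maximum flows of value at most $p$. In these, capacities can be truncated to $p$. Adding a return arc of cost $-1$ and applying the transformation gives transportation problems with $m'=O(p)$ edges, $N=1$, and $U\le m'^2$. We solve them recursively, with $m'$ in the role of $n$. Instances of bounded size are solved directly.

Let $T(m)$ bound the time for such instances with at most $m$ edges. By Theorem 2.1 and Lemma 4.4,

$$T(m)\le m\Gamma(m)+(\log m)^c\,T\big(m(\log m)^c/K\big),\tag{12}$$

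where $\Gamma(m)=\exp(O(\log^{2/3}m\log\log m))$. The constant $c$ does not depend on $K$ or $\gamma$, since the numbers of scales, phases, and calls do not. Choosing $K=(\log m)^{3c}$ gives $T(m)=O(m\Gamma(m))$. For general $N$ and $U\le n^{O(1)}$, each scale obeys a bound of the same form.

THEOREM 4.1. *With integer costs, the assignment problem and the feasible transportation problem with total supply $n^{O(1)}$ can be solved deterministically in time $m\exp(O(\log^{2/3}n\,\log\log n))\log(nN)$. So can the minimum-cost circulation problem with integer costs and integer capacities $n^{O(1)}$.* □

### 4.3. Graphs that are not sparse.

We now use the freedom to choose $a'\ne a$.

LEMMA 4.5. *For any set $F_0$ of edges of the bipartite graph, one can find deterministically, in time $\tilde O(|F_0|)+n^{1+o(1)}$, short weights $g\ge0$ on $F_0$ with $\tilde O(n)$ nonzeros such that*

(a) *each vertex has the same degree in $g$ as in $F_0$;*

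(b) *$|F_0\cap\partial S|\le\tilde O(1)\,g(\partial S)$ for every vertex set $S$.*

*Proof.* Consider a set $F\subseteq F_0$ with $|F|>n\log^2n$. We first obtain the cut inequality for a quarter of $F$. Let $D=2^J$ be the largest power of two not exceeding $|F|/(n\log^2n)$. For $t=1,2,\ldots$ do the following.

*Step* 1. Let $X$ be the multigraph $X_1+\cdots+X_{t-1}$. Apply (E1) to it, and let $X^-$ be what remains. Stop if at most half the edges of $F$ join different components of $X^-$.

*Step* 2. Apply Lemma 2.1 to the flow $1_F$, the objective being minus the flow between different components of $X^-$. Write the *rounded flow* as $DX_t+x^0$, and regard $X_t$ as a multigraph.

A rounded flow has the same degrees as $F$. Hence $X_t$ has at most $|F|/D=\tilde O(n)$ edges. The weight of $DX_t$ between components is at least $|F|/2-2nD\ge|F|/4$. The weight of $DX$ between components is at most $t|F|/\log^2n$. Lemma 4.1, with vertex weights $\deg_F$ and $\kappa=1/8$, shows that the loop stops with $t=O(\log n)$. It does not stop at $t=1$.

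Call $v$ *good* if $D\deg_{X^-}(v)\ge\deg_F(v)/2$ at the end. Let $X_1^-$ be the part of $X_1$ that remains in $X^-$. The quantities $\deg_F(v)-D\deg_{X_1^-}(v)$ are nonnegative, and their sum is at most
$$4nD+2t|F|/\log^2n=o(|F|).$$
So only $o(|F|)$ edges meet a vertex that is not good. Let $F'$ consist of the edges of $F$ joining good vertices in the same component. Then $|F'|\ge|F|/4$. Summing over the components $C$, we get

$$|F'\cap\partial S|\le\sum_C\min\{\deg_{F'}(C\cap S),\deg_{F'}(C-S)\}\le2\gamma D\,|X\cap\partial S|.\tag{13}$$

Start with $F=F_0$ and repeatedly replace $F$ by $F-F'$. After $O(\log n)$ repetitions $|F|\le n\log^2n$, and we count this last $1_F$ as its own rounded flow. Let $g_1$ be the sum of all rounded flows. It has $\tilde O(n)$ nonzeros, and by (13) it satisfies (b).

Let $r=\tilde O(1)$ be a power of two that is at least the number of rounded flows. From $r1_{F_0}$ subtract, for each rounded flow, the vector $1_F$ from which it came. The remainder is nonnegative and integral. Apply Lemma 2.1 to it with $2^J$ larger than its sum. This gives $g_2\ge0$ with the same degrees and $\tilde O(n)$ nonzeros. Take $g=(g_1+g_2)/r$. □

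To construct a cut model, divide the edges into $O(\log n)$ classes of equal $a_e$. Apply Lemma 4.5 to each class and put $a'_e=a_eg_e$. On root arcs put $a'_e=a_e$. Part (a) of the lemma gives the two equations of (2), and part (b) gives the inequality with $\alpha=\tilde O(1)$.

The support of $a'$ is connected and has $\tilde O(n)$ arcs. Apply Lemma 4.4 to it, using (E1) for the decompositions and § 4.2 for the flows. We obtain a cut model of quality $\tilde O(1)$ in time $\tilde O(m)+n^{1+o(1)}$. Theorem 2.1 now gives the main result.

THEOREM 4.2. *A minimum-cost perfect matching in a bipartite graph with integer costs can be found deterministically in time $(m\log^{O(1)}n+n^{1+o(1)})\log(nN)$. The same holds for the feasible transportation problem with integer costs, no edge capacities, and total supply $n^{O(1)}$.* □

### 4.4. Extensions.

COROLLARY 4.1. *For integer costs, the bounds of Theorems 4.1 and 4.2 also hold for finding*

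(a) *integral optimal duals for the assignment problem;*

(b) *a minimum-cost matching or a minimum-cost maximum cardinality matching in a bipartite graph;*

(c) *a minimum-cost circulation with integer vertex capacities $n^{O(1)}$ and no arc capacities.*

*Proof.* (a) The main routine ends with feasible duals satisfying $b^Ty>c^*-1$. For every $\vartheta\in[0,1)$ the duals $\lfloor y+\vartheta\rfloor$ are feasible. Their values are integers at most $c^*$, with mean $b^Ty$, so one of them equals $c^*$. It is found by sweeping through the sorted fractional parts of $y$.

(b) The reductions of [GT, § 2.2] increase the graph by a constant factor and $N$ by a factor $O(n)$.

(c) As in [GT, § 3.3], replace each vertex by a source and a sink, each of size equal to its capacity, joined at cost zero. Each arc joins the source of its tail to the sink of its head. □

## 5. Concluding remarks.

We have not obtained a deterministic nearly linear bound for sparse graphs. The main obstacle is expander decomposition. If it could be done deterministically in nearly linear time with polylogarithmic quality, recurrence (12) would hold with $\Gamma(m)=\exp(O((\log\log m)^2))$.

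Theorem 4.2 does not cover arc capacities, because the flow in (3) can be large on a few arcs. We have also made no attempt to reduce the powers of $\log n$ or to keep the $O(m)$ space bound of [GT]. The storage used here is bounded by the time for one scale.
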